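# CONVEXITY OF SLICED TABLES AND STRICTLY UNBIASED TESTS OF INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Slicing a bivariate sample by ranks produces a contingency table. We prove that, when the marginal distributions are continuous, the likelihood ratio of this table against its null distribution is convex along every two-by-two move. This holds for every sample size and every slicing, without smoothness conditions. The case of four observations is the inequality of Yanagimoto and of Bergsma and Dassios. As a consequence, if one variable is cut into equal slices of at least two observations and the other is cut at its sample median, then the chi-squared, likelihood ratio, and exact tests are strictly unbiased against every dependent distribution with continuous marginals, at every attainable level. Another consequence is that the slicing estimator of Chatterjee's dependence measure has a positive mean under every such distribution. Finally, by interleaving the slices, we obtain a nonrandomized rank test that is consistent, computable in nearly linear time, asymptotically normal, and strictly unbiased in finite samples.

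*Key words and phrases:* Fisher's exact test, quadrant test, rank tests, Schur convexity, sign covariance, unbiasedness.

## 1. Introduction

An independence test should respond to dependence of every form. Zhang, Chen and Zhu (2022) called a test ideal if it is zero-independence equivalent, numerically efficient, and asymptotically normal, and they obtained such a test by slicing. Their first requirement can be imposed at three levels:

1. *The population level:* The limit of the statistic is zero if and only if the variables are independent.

2. *The level of the mean:* At the given sample size, the mean of the statistic exceeds its null value if and only if the variables are dependent.

3. *The level of the power:* At the given sample size, the power exceeds the size if and only if the variables are dependent. Such a test is called strictly unbiased.

The theory of slicing and of related rank statistics addresses the first level; see Chatterjee (2021), Zhang, Chen and Zhu (2022), Lin and Han (2023), and Ngou et al. (2026). The other two levels seem out of reach with finitely many slices. Indeed, for any fixed grid there are dependent distributions whose cell probabilities are exactly those of independence.

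We show that this objection fails when the grid is determined by ranks. The distribution of the resulting table is not multinomial, and it has mainly been studied asymptotically (Blomqvist (1950); Borkowf et al. (1997)). Our starting point is its smallest nontrivial case. With two slices of two observations, the estimator of Zhang, Chen and Zhu (2022) is a multiple of the kernel of the sign covariance $\tau^*$. For continuous marginals, Yanagimoto (1970) showed that the mean of this kernel is nonnegative and vanishes only under independence; see also Bergsma and Dassios (2014). Chan et al. (2020) determined all sets of four-point patterns whose total probability characterizes independence.

Exact results on power are scarce. Hoeffding (1948, Appendix) found levels at which no nonrandomized rank test of independence is unbiased. Lehmann (1951) constructed strictly unbiased and consistent tests, but their outcome depends on an arbitrary grouping of the observations. For fixed categories, the optimality of Fisher's exact test goes back to Tocher (1950), and Cohen and Sackrowitz (1987) proved that Schur-convex tests of homogeneity are unbiased. These last two results rely on exponential families, which are lost when the cuts are sample quantiles.

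Our main result is that one feature of the exponential family survives. For any distribution with continuous marginals, the likelihood ratio of the sliced table is convex along every two-by-two move. This extends the four-point inequality to all sample sizes and all tables. It carries the fixed-category results just mentioned over to sample quantiles, and strengthens them, because the power now exceeds the size against all dependent alternatives. It also shows that the slicing estimator reaches the second level, and that a simple modification reaches the third while remaining ideal.

Section 2 defines the sliced table. Section 3 states the convexity theorem and its consequences, and Section 4 constructs the modified test. Section 5 gives an example, and Section 6 concludes. The proofs are in the Appendix.

## 2. The Sliced Table

### 2.1. A brief review

Let $\{(X_i,Y_i), i=1,\ldots,n\}$ be a random sample from the distribution of $(X,Y)$. We assume the following throughout:

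(C1) The marginal distribution functions $F_X$ and $F_Y$ are continuous.

Write $U=F_X(X)$ and $V=F_Y(Y)$, and let $C$ be their joint distribution function, the copula. The subscript $0$ denotes calculations under independence. The measure of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021) is
$$\mathcal S\stackrel{\rm def}{=}6\int_0^1{\rm var}\{{\rm pr}(V\le t\mid U)\}\,{\rm d}t .$$
It vanishes if and only if $X$ and $Y$ are independent.

Suppose $n=Hc$, and divide the sample into $H$ consecutive slices of size $c$ according to $X$. Let $R_{(h,j)}$ be the rank of $Y$ for the $j$th observation of slice $h$. With the observed responses as thresholds, the estimator of Zhang, Chen and Zhu (2022) is
$$\widehat{\mathcal S}=1-\frac{6}{n(n+1)(c-1)}\sum_{h=1}^H\sum_{j<l}|R_{(h,j)}-R_{(h,l)}|. \tag{2.1}$$
If $H=c=2$, it equals $2/5$ when the two smallest responses share a slice, and $-1/5$ otherwise. Thus $E\widehat{\mathcal S}=3\tau^*/5$ in this case.

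### 2.2. The likelihood ratio

More generally, divide the sample into $H\ge2$ consecutive slices of positive sizes $r_1,\ldots,r_H$ according to $X$. Divide it also into $K\ge2$ consecutive slices of positive sizes $s_1,\ldots,s_K$ according to $Y$. The *sliced table* $\mathbf N=(N_{hk})$ counts the observations in each pair of slices.

By a *table* we mean a nonnegative integer matrix $\mathbf a$ with these margins. Under independence, $\mathbf N$ is hypergeometric, and every table has positive probability. Define
$$\ell(\mathbf a)\stackrel{\rm def}{=}\frac{{\rm pr}(\mathbf N=\mathbf a)}{{\rm pr}_0(\mathbf N=\mathbf a)}.$$
For $h<h'$ and $k<k'$, the corresponding *move* $\mathbf e$ is the matrix with $+1$ in cells $(h,k)$ and $(h',k')$, $-1$ in cells $(h,k')$ and $(h',k)$, and zero elsewhere. If $\mathbf a$ and $\mathbf a+j\mathbf e$ are tables, put
$$\nabla^j_{\mathbf e}\ell(\mathbf a)\stackrel{\rm def}{=}\sum_{i=0}^j(-1)^{j-i}\binom ji\ell(\mathbf a+i\mathbf e).$$

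## 3. Convexity and Unbiasedness

**Theorem 1.** *Assume (C1).*

*(i) For every move $\mathbf e$ and every even $j\ge2$, we have $\nabla_{\mathbf e}^j\ell(\mathbf a)\ge0$ wherever it is defined. In particular, $\ell$ is convex along every move.*

*(ii) If $X$ and $Y$ are dependent and their copula has full support, all these inequalities are strict.*

*(iii) Suppose $K=2$, every $r_h\ge2$, and $H\le s_1\le n-H$. If $X$ and $Y$ are dependent, then $\nabla_{\mathbf e}^2\ell(\mathbf a)>0$ for some $\mathbf e$ and $\mathbf a$, whatever the support.*

Theorem 1 does not require a joint density, and $\ell$ is in general not available in closed form. The difficult case is a move between adjacent rows and adjacent columns. There, the two relevant cuts can be determined by the very observations that are being moved.

We first apply the theorem with $H=K=2$, and write $N=N_{11}$. For $0<\alpha<1$, let $\phi_\alpha(N)$ be the two-sided Fisher exact test in its standard unbiased form (Lehmann and Romano (2005, Chap. 4)). It equals one outside an interval $[k_1,k_2]$ and zero strictly inside. The endpoints, and the values of the test there, are chosen so that
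$$E_0\phi_\alpha=\alpha,\qquad {\rm cov}_0(\phi_\alpha,N)=0. \tag{3.1}$$

**Theorem 2.** *Assume (C1). Let $H=K=2$, with all four slice sizes at least two.*

*(i) If $X$ and $Y$ are dependent, then $E\phi_\alpha>\alpha$.*

*(ii) Let $\psi(N)$ be a test of level $\alpha$ whose power is at least $\alpha$ against every dependent distribution satisfying (C1). Then $E\phi_\alpha\ge E\psi$ for every such distribution.*

Thus, among tests based on the table, Fisher's test is uniformly most powerful unbiased against the full nonparametric alternative. When $n$ is even and both cuts are at the median, it is the two-sided quadrant test of Blomqvist (1950), which needs no randomization at its attainable levels.

Next, take $H$ slices of equal size $c$. Let $N_h(d)$ be the number of the $d$ smallest responses that fall in slice $h$. A function of $\{N_1(d),\ldots,N_H(d)\}$ is *Schur-convex* if it is symmetric and does not increase when a unit is transferred from a larger count to a smaller one.

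**Theorem 3.** *Assume (C1), $n=Hc$, $H\ge2$, $c\ge2$, and $1\le d\le n-1$. Let $\phi$ be a Schur-convex function of $\{N_1(d),\ldots,N_H(d)\}$.*

*(i) We have $E\phi\ge E_0\phi$.*

*(ii) If $\phi$ is not constant and $H\le d\le n-H$, equality holds if and only if $X$ and $Y$ are independent.*

The condition on $d$ always holds at the median, $d=\lfloor n/2\rfloor$. Pearson's statistic, the likelihood ratio statistic, and the negative logarithm of the null probability of the table are all sums of a common convex function of the counts. The three corresponding tests are therefore strictly unbiased whenever their exact size lies in $(0,1)$.

Let $Q(d)=\sum_hN_h(d)^2$. The double sum in (2.1) equals $\sum_{d=1}^{n-1}\{cd-Q(d)\}$. Moreover, $E_0\widehat{\mathcal S}=0$, because two distinct ranks differ by $(n+1)/3$ on average. Hence
$$E\widehat{\mathcal S}=\frac{6}{n(n+1)(c-1)}\sum_{d=1}^{n-1}\{EQ(d)-E_0Q(d)\}.$$
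Applying Theorem 3 to each term gives the following.

**Corollary 1.** *Assume (C1), $n=Hc$, $H\ge2$, and $c\ge2$. Then $E\widehat{\mathcal S}\ge0$, with equality if and only if $X$ and $Y$ are independent.*

Every pair $(H,c)$ thus defines a zero-independence equivalent rank correlation, $E\widehat{\mathcal S}$. The sign covariance is the first member of this family.

## 4. An Extension to a Consistent Test

The tests in Theorem 3 use a single threshold for $Y$, and so they cannot be consistent against all alternatives. We obtain consistency by assigning different thresholds to different slices.

Let $n=Hc$ and $H=Gm$, where $c\ge2$, $m\ge2$, and $G\ge3$ is odd. For $g=1,\ldots,G$, let group $g$ consist of slices $g,g+G,\ldots,g+(m-1)G$. Put $d_g=\lfloor mcg/(G+1)\rfloor$. Count how many of the $d_g$ smallest responses *within group $g$* fall in each of its $m$ slices, and let $Q_g$ be the sum of the squared counts. Define
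$$\widetilde{\mathcal S}\stackrel{\rm def}{=}\frac{6}{n(c-1)}\sum_{g=1}^G\left\{Q_g-d_g-\frac{(c-1)d_g(d_g-1)}{mc-1}\right\}.$$
Each summand has null mean zero. The statistic depends only on the ranks, and it can be computed by sorting in $O(n\log n)$ time.

**Theorem 4.** *Assume (C1), and let $G$, $m$, and $c$ be as above.*

*(i) If $X$ and $Y$ are dependent, then ${\rm pr}(\widetilde{\mathcal S}>t)>{\rm pr}_0(\widetilde{\mathcal S}>t)$ whenever the right-hand side lies in $(0,1)$.*

*(ii) If $X$ and $Y$ are independent and $G,m\to\infty$, then $\{n(c-1)\}^{1/2}\widetilde{\mathcal S}\xrightarrow{d}\mathcal N(0,12/5)$.*

*(iii) For any fixed distribution, $\widetilde{\mathcal S}\to\mathcal S$ in probability as $G,m\to\infty$.*

*In (ii) and (iii), the slice size $c\ge2$ may vary arbitrarily.*

By (ii) and (iii), the test with normal critical values is consistent against every dependent distribution satisfying (C1). By (i), its power exceeds its exact size already in finite samples. The null convergence rate is that of $\widehat{\mathcal S}$, whose variance constant is $4/5$ (Zhang, Chen and Zhu (2022)). At a given slice size, the modification therefore costs a factor of three in null variance.

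## 5. A Numerical Illustration

Let $X$ be uniform on $(-1,1)$, and let $Y=\pm X$ with an independent fair sign. Then ${\rm pr}(Y\le0\mid X)=1/2$. A table that cuts $Y$ at its population median carries no trace of the dependence, however $X$ is sliced.

Now cut both variables at their sample medians, with $n=2c$, and reject when $N\in\{0,c\}$. Let $P(a,b)$ be the probability that, among $a+b$ observations, the $a$ leftmost are also the $a$ lowest. The observation farthest from the origin lies on each of the four arms of the support with probability $1/4$. Removing it gives
$$P(a,b)=\tfrac14\{P(a-1,b)+P(a,b-1)\},\qquad P(a,0)=P(0,b)=1.$$
The power is $2P(c,c)$, and the size is $2/\binom{2c}{c}$. Table 1 lists the values.

Table 1. Exact size and power of the quadrant test when $Y=\pm X$.

| $n$ | 4 | 6 | 8 |
|---|---|---|---|
| Size | $1/3\approx0.333$ | $1/10=0.100$ | $1/35\approx0.029$ |
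| Power | $3/8=0.375$ | $17/128\approx0.133$ | $47/1024\approx0.046$ |

## 6. Conclusion

For continuous marginals, the likelihood ratio of a table formed by rank slicing is convex along every move. This yields exact unbiasedness and optimality results for classical tests, a finite-sample justification of the slicing estimator, and an ideal test that is also strictly unbiased. The gain in power over the size can be very small when the dependence is far from the cuts. We have not proved unbiasedness for the test based on $\widehat{\mathcal S}$ itself, or for the chi-squared test when both $H$ and $K$ exceed two. Ties are not covered either.

## Appendix: Proofs

All statistics considered depend only on ranks, so we work with $(U,V)$.

### A.1. An inequality for two random cuts

The argument in this subsection extends the integration by parts that underlies Yanagimoto's (1970) four-point identity.

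Let $C$ be any copula. We consider polynomials in four variables $p_{11},p_{12},p_{21},p_{22}$, and write $\partial_{ik}=\partial/\partial p_{ik}$. For a polynomial $M$, let $M(u,v)$ be its value at the quadrant masses
$$p_{11}=C(u,v),\quad p_{12}=u-C(u,v),\quad p_{21}=v-C(u,v),\quad p_{22}=1-u-v+C(u,v).$$
These masses are Lipschitz in $(u,v)$. Put $\Delta=p_{11}p_{22}-p_{12}p_{21}$, so that $\Delta(u,v)=C(u,v)-uv$. For $j\ge1$, let $\mathcal K_j$ be the set of polynomials $\Delta^jR$ in which $R$ has nonnegative coefficients.

For $i,k\in\{1,2\}$, define
$$\mathcal A_i=(p_{11}+p_{21})\partial_{i1}+(p_{12}+p_{22})\partial_{i2},\qquad
\mathcal B_k=(p_{11}+p_{12})\partial_{1k}+(p_{21}+p_{22})\partial_{2k}.$$
Direct calculation gives $\mathcal A_i\Delta=\mathcal B_k\Delta=\Delta$. Both operators preserve nonnegativity of coefficients. By the product rule,
$$M\in\mathcal K_j\quad\Longrightarrow\quad \mathcal A_iM\in\mathcal K_j\ \text{ and }\ \mathcal B_kM-M\in\mathcal K_j. \tag{A.1}$$

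To a monomial $\prod p_{ik}^{\nu_{ik}}$, attach independent points with distribution $C$, of which $\nu_{ik}$ carry the label $(i,k)$. Call a point *left* or *right* according as $i=1$ or $2$, and *low* or *high* according as $k=1$ or $2$. Fix a *window* $[u_1,u_2]\times[v_1,v_2]\subseteq[0,1]^2$, possibly degenerate, and consider the events
$$\max(u_1,\ U\text{ of left points})\le\min(u_2,\ U\text{ of right points}), \tag{A.2}$$
$$\max(v_1,\ V\text{ of low points})\le\min(v_2,\ V\text{ of high points}). \tag{A.3}$$
We define two functionals on monomials, and extend them linearly:

- $\Lambda$ is the probability of (A.2) and (A.3).
- $\Lambda^u_{v_1,v_2}$ is the probability that (A.3) holds, all left points have $U\le u$, and all right points have $U>u$.

Finally, let $\omega_{a,b}$ be the distribution of a uniform variable on $[0,1]$ clipped to $[a,b]$. It has mass $a$ at $a$, mass $1-b$ at $b$, and unit density in between. Its support is $[a,b]$.

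**Lemma 1.** *Let $M\in\mathcal K_j$, and suppose $\Delta(u,v)^j\ge0$ for all $v\in[v_1,v_2]$. Then*
$$\Lambda^u_{v_1,v_2}(M)\ge\int M(u,v)\,\omega_{v_1,v_2}({\rm d}v)\ge0 .$$

*Proof.* Here $u$ is fixed, and differentials are taken in $v$. For every polynomial $M$ and for $k=1,2$,
$$\Lambda^u_{v_1,v_2}(M)=M(u,v_k)+\sum_{i=1}^2\int_{v_1}^{v_2}\partial_{ik}M\,{\rm d}p_{i1}. \tag{A.4}$$
For a monomial and $k=1$, this follows by decomposing according to the maximum in (A.3). That maximum either equals $v_1$, or is attained by exactly one low point in $(v_1,v_2]$. The case $k=2$ then follows from ${\rm d}M=\sum_i(\partial_{i1}M-\partial_{i2}M)\,{\rm d}p_{i1}$.

Because $p_{11}+p_{21}=v$ and $p_{12}+p_{22}=1-v$, we also have
$$\sum_i\partial_{i1}M\,{\rm d}p_{i1}={\rm d}\{(1-v)M\}+M\,{\rm d}v+\sum_i\mathcal A_iM\,{\rm d}p_{i1}.$$
Substituting this into (A.4) gives
$$\Lambda^u_{v_1,v_2}(M)=\int M\,{\rm d}\omega_{v_1,v_2}+\sum_i\int_{v_1}^{v_2}\mathcal A_iM\,{\rm d}p_{i1}.$$
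The last sum is nonnegative by (A.1), since each $p_{i1}$ is nondecreasing in $v$. ∎

**Lemma 2.** *Let $M\in\mathcal K_j$, and suppose $\Delta^j\ge0$ on the window. Then*
$$\Lambda(M)\ge\iint M(u,v)\,\omega_{u_1,u_2}({\rm d}u)\,\omega_{v_1,v_2}({\rm d}v)\ge0 .$$
*In particular, $\Lambda(M)>0$ if $M$ is positive at some point of the window.*

*Proof.* First consider a monomial of $M$, which has both left and right points. Let $S$ be the largest $U$ among its left points, and $T$ the smallest among its right points. Let $A$ and $B$ be the subprobability densities of $S$ and $T$, respectively, on the event that $S<T$ and (A.3) holds. Then $f(u)=\Lambda^u_{v_1,v_2}(M)$ is absolutely continuous, and
$$f'=A-B,\qquad \Lambda(M)=f(u_1)+\int_{u_1}^{u_2}A(u)\,{\rm d}u.$$
These relations extend linearly to $M$. Since $A=\{(1-u)f\}'+f+uA+(1-u)B$,
$$\Lambda(M)=\int f\,{\rm d}\omega_{u_1,u_2}+\int_{u_1}^{u_2}\{uA(u)+(1-u)B(u)\}\,{\rm d}u. \tag{A.5}$$
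By Lemma 1, it suffices to show that the last integrand is nonnegative.

Let $\kappa_u$ be the conditional distribution of $V$ given $U=u$. Condition on the position $(u,y)$ of the point that attains $S$. If that point is low, (A.3) requires $y\le v_2$ and replaces $v_1$ by $v_1\vee y$. If it is high, (A.3) requires $y\ge v_1$ and replaces $v_2$ by $v_2\wedge y$. Hence
$$A(u)=\int\Big\{1(y\le v_2)\,\Lambda^u_{v_1\vee y,\,v_2}(\partial_{11}M)+1(y\ge v_1)\,\Lambda^u_{v_1,\,v_2\wedge y}(\partial_{12}M)\Big\}\kappa_u({\rm d}y).$$
The same formula holds for $B$, with $\partial_{21}$ and $\partial_{22}$ in place of $\partial_{11}$ and $\partial_{12}$. It is therefore enough to prove that, for every $[w_1,w_2]\subseteq[v_1,v_2]$ and $k=1,2$,
$$u\,\Lambda^u_{w_1,w_2}(\partial_{1k}M)+(1-u)\,\Lambda^u_{w_1,w_2}(\partial_{2k}M)\ge0. \tag{A.6}$$

Put $\pi_1=u$ and $\pi_2=1-u$. For any polynomial $P$, (A.4) and the product rule give
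$$\Lambda^u_{w_1,w_2}\{(p_{i1}+p_{i2})P\}=\pi_i\,\Lambda^u_{w_1,w_2}(P)+\int_{w_1}^{w_2}P\,{\rm d}p_{i1}.$$
Take $P=\partial_{ik}M$, sum over $i$, and use (A.4) again. The left-hand side of (A.6) becomes
$$\Lambda^u_{w_1,w_2}(\mathcal B_kM)-\sum_i\int_{w_1}^{w_2}\partial_{ik}M\,{\rm d}p_{i1}=\Lambda^u_{w_1,w_2}(\mathcal B_kM-M)+M(u,w_k).$$
Both terms on the right are nonnegative, by (A.1) and Lemma 1. The final assertion of the lemma follows from the continuity of $M(u,v)$. ∎

For $M=\Delta^2$ and the full window, keeping all the terms gives $\Lambda(\Delta^2)=6\iint\Delta^2\,{\rm d}u\,{\rm d}v+3\int\Delta^2\,{\rm d}C$. Since $\tau^*=4\Lambda(\Delta^2)$, this recovers Yanagimoto's identity.

### A.2. Proof of Theorem 1

*Part (i).* Given a table $\mathbf a$, take $n$ independent points with distribution $C$, and give $a_{hk}$ of them the label $(h,k)$. Call the points *sorted* if a smaller row label always has a smaller $U$, and a smaller column label always has a smaller $V$. Then ${\rm pr}(\mathbf N=\mathbf a)=(n!/\prod a_{hk}!)\,{\rm pr}(\text{sorted})$. Under independence, the probability of being sorted depends only on the margins. Thus
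$$\ell(\mathbf a)=\frac{(n!)^2}{\prod_h r_h!\prod_k s_k!}\,{\rm pr}(\text{sorted}). \tag{A.7}$$

Fix a move in rows $h<h'$ and columns $k<k'$. Call the points labeled by its four cells *inner*, and the remaining points *outer*. The outer labels are the same for all the tables $\mathbf a+i\mathbf e$. We condition on the outer points. We may suppose that they are sorted among themselves, since otherwise all the conditional probabilities vanish.

For $b\in\{h,h'\}$, let $I_b$ be the interval from the largest outer $U$ in rows below $b$ to the smallest outer $U$ in rows above $b$. An empty maximum is zero, and an empty minimum is one. Put $I=I_h\cup I_{h'}$, and define $x_1\le x_2$ as follows:

- If $h'=h+1$, let $x_1=\inf I_{h'}$ and $x_2=\sup I_h$.
- If $h'>h+1$, let $x_1=x_2=\sup I_h$. In this case, $I_h$ and $I_{h'}$ are disjoint, because row $h+1$ is nonempty and consists of outer points.

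Call the inner points of row $h$ left, and those of row $h'$ right. In both cases, up to a null event, the rows are sorted if and only if every inner $U$ lies in $I$ and (A.2) holds with $[x_1,x_2]$. Define $J$ and $[y_1,y_2]$ from the columns in the same way.

If $I\times J$ has no mass, all the conditional probabilities vanish. Otherwise, condition the inner points to lie in $I\times J$. The probability of this event is the same for all the tables $\mathbf a+i\mathbf e$. The conditional distribution has continuous marginals, and transforming by them gives a copula $C^*$ and a window. This transformation preserves (A.2) and (A.3) almost surely.

By the binomial theorem, the conditional contribution to $\nabla^j_{\mathbf e}\ell(\mathbf a)$ is now a positive multiple of $\Lambda(M)$, computed for $C^*$ and this window, where
$$M=\Delta^j\,p_{11}^{a_{hk}}\,p_{12}^{a_{hk'}-j}\,p_{21}^{a_{h'k}-j}\,p_{22}^{a_{h'k'}}\in\mathcal K_j. \tag{A.8}$$
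For even $j$, it is nonnegative by Lemma 2. Averaging over the outer points proves (i).

*Part (ii).* Choose $(u,v)$ with $C(u,v)\ne uv$, and a small $\epsilon>0$. Consider the sorted configurations of outer points in which

- rows below $h$ have $U<\epsilon$, and rows above $h'$ have $U>1-\epsilon$;
- rows strictly between $h$ and $h'$ have $|U-u|<\epsilon$;
- row $h$ has $U<u$, and row $h'$ has $U>u$;

and in which the columns satisfy the analogous conditions. These configurations contain a nonempty open set, so they have positive probability by full support.

For each of them, the window contains a point at which the quadrant masses of $C^*$ are within $O(\epsilon)$ of those of $C$ at $(u,v)$. The latter masses are positive and have $\Delta\ne0$. For small $\epsilon$, the polynomial (A.8) is positive at this point, and Lemma 2 gives strict inequality.

*Part (iii).* Suppose that all second differences vanish. We show that $C(u,v)=uv$.

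First, some table without an empty cell has positive probability. Start from any table with $\ell>0$, and suppose that one of its rows has an empty cell. Both column totals are at least $H$, so another row has at least two observations in that column. Since all row totals are at least two, the exchange between these two rows that fills the empty cell can be made twice in succession. Along this line, $\ell$ is affine and nonnegative, and so it is positive after the first exchange. Neither of the two rows then has an empty cell. Repeating this step gives the required table, say $\mathbf a^*$.

Call $v\in(0,1)$ *rich* if there are cuts $0=t_0<\cdots<t_H=1$ such that all $2H$ rectangles formed by these cuts and the line $V=v$ have positive mass. The slices of a sample are almost surely separated by rational cuts. Since $\mathbf a^*$ has positive probability, some $v$ is rich. The set of rich values is open.

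Let $v$ be rich, and consider the move in rows $h$ and $h+1$. Take the outer labels from $\mathbf a^*$. The inner row and column totals are all at least two, so there is a second difference with these outer labels. With positive probability, every outer point falls in the rectangle matching its label. On this event, $I\supseteq(t_{h-1},t_{h+1})$, $J=(0,1)$, $[x_1,x_2]$ is the closure of $I$, and $v\in[y_1,y_2]$.

Because the second difference vanishes, Lemma 2 shows that, for almost every such configuration,
$$M(u,v^*)=0\quad\text{for all }u\in[0,1].$$
Here $M$ is given by (A.8) with $j=2$ and is evaluated for $C^*$, and $v^*\in(0,1)$ is the image of $v$. Thus $\Delta(u,v^*)=0$ whenever the four quadrant masses are positive. Conversely, if $0<u<1$ and $\Delta(u,v^*)=0$, the four masses are products of positive numbers. The set $\{u\in(0,1):\Delta(u,v^*)=0\}$ is therefore both open and closed in $(0,1)$. It contains the image of $t_h$, so it is all of $(0,1)$.

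It follows that ${\rm pr}(V\le v\mid U)$ is almost everywhere constant on $(t_{h-1},t_{h+1})$. These intervals overlap as $h$ varies, so $C(u,v)=uv$ for all $u$. Conversely, every $v\in(0,1)$ with this property is rich. Hence the rich set is also closed in $(0,1)$, and it must be all of $(0,1)$. ∎

### A.3. Proof of Theorem 2

Regard $\ell$ as a function of $N$, which is convex by Theorem 1. Let $\lambda$ be the affine function that agrees with $\ell$ at $k_1$ and $k_2$. If $k_1=k_2$, take a supporting line there. For every test $\psi(N)$, we have $(\phi_\alpha-\psi)(\ell-\lambda)\ge0$. If $\psi$ satisfies (3.1), it follows that
$$E\phi_\alpha-E\psi=E_0\{(\phi_\alpha-\psi)(\ell-\lambda)\}\ge0.$$
Take $\psi\equiv\alpha$. Equality then forces $\ell=\lambda$ everywhere, which implies independence by Theorem 1(iii). This proves (i).

For (ii), it remains to show that $\psi$ satisfies (3.1). Consider the copulas $C_\epsilon=uv+\epsilon uv(1-u)(1-v)$, for $|\epsilon|\le1$. Their likelihood ratios $\ell_\epsilon$ are polynomials in $\epsilon$, with $\ell_0\equiv1$. Let $\dot\ell$ be the derivative at zero. Unbiasedness and continuity give $E_0\psi=\alpha$ and $E_0(\psi\dot\ell)=0$.

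Since $\ell_\epsilon$ is convex for both signs of $\epsilon$, the function $\dot\ell$ is affine. For small $\epsilon>0$, (A.7) and Lemma 2, with $j=1$ and the full window, bound its first differences away from zero, because $\Delta=\epsilon uv(1-u)(1-v)$. Also, $E_0\dot\ell=0$. Hence $\dot\ell$ is a positive multiple of $N-E_0N$, and ${\rm cov}_0(\psi,N)=0$. ∎

### A.4. Proof of Theorem 3

We need a correlation inequality for the null distribution. Its nonstrict form is closely related to the work of Cohen and Sackrowitz (1987). We obtain strictness by a Markov chain argument in the manner of Harris (1977).

**Lemma 3.** *Divide $n=Hc$ positions into $H$ slices of size $c$, and choose $d$ positions uniformly at random. If $f$ and $g$ are nonconstant Schur-convex functions of the slice counts, then ${\rm cov}(f,g)>0$.*

*Proof.* View $f$ and $g$ as functions of the chosen set. Let $L=\sum_\tau(\tau-{\rm Id})$, where the sum is over all transpositions of positions, and put $g_t=e^{tL}g$. The operator $L$ commutes with every permutation, so $g_t$ is again a symmetric function of the counts. It generates an irreducible symmetric chain, and therefore
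$${\rm cov}(f,g)=\frac12\int_0^\infty\sum_\tau E\{(\tau f-f)(\tau g_t-g_t)\}\,{\rm d}t. \tag{A.9}$$

Fix a position $a$ in slice 1 and a position $b$ in slice 2. For a set $\eta$ of $d-1$ other positions, with count vector $z$, put
$$Dg(z)=g(\eta\cup\{a\})-g(\eta\cup\{b\}).$$
This function is antisymmetric in $(z_1,z_2)$. By assumption, $Df$ and $Dg$ are nonnegative and not identically zero on $Z=\{z:z_1>z_2\}$.

Let $L'$ be the analogue of $L$ on the other $n-2$ positions. In $DLg$, the transposition of $a$ and $b$ contributes $-2Dg$. For each other position, its two transpositions with $a$ and $b$ together contribute $-Dg$. Hence $DL=(L'-n)D$, and $Dg_t=e^{-nt}e^{tL'}Dg$.

A jump of $L'$ that leaves $Z$ either lands on $z_1=z_2$, where an antisymmetric function vanishes, or interchanges $z_1$ and $z_2$. Thus, on antisymmetric functions, $L'$ acts as a matrix indexed by $Z$ with nonnegative off-diagonal entries. This matrix is irreducible. Indeed, from any state we can fill the slices in the order $1,3,\ldots,H,2$ by reversible unit transfers that never decrease $z_1-z_2$. Its exponential therefore has positive entries, and $Dg_t>0$ throughout $Z$ for $t>0$.

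After relabeling the slices, every nonzero product in (A.9) has the form $Df(z)Dg_t(z)$ with $z\in Z$. All these products are nonnegative, and some are positive. ∎

To prove Theorem 3, let $\bar\ell$ be the average of $\ell$ over all permutations of the $H$ counts. The null distribution and $\phi$ are symmetric, so
$$E\phi-E_0\phi={\rm cov}_0(\phi,\bar\ell).$$
By Theorem 1(i), $\bar\ell$ is convex along transfers between any two counts. Being symmetric, it is Schur-convex, and Lemma 3 gives (i). Under the conditions of (ii) and dependence, Theorem 1(iii) provides a positive second difference of $\ell$. Since no second difference is negative, $\bar\ell$ is not constant. Lemma 3 then gives strict inequality. ∎

### A.5. Proof of Theorem 4

*Part (i).* Condition on all observations outside group $g$. No two slices of this group are adjacent. They are therefore independent samples of size $c$, drawn from the distributions given $U\in I_1,\ldots,U\in I_m$, where the intervals are bounded by the conditioned observations or by the ends of $[0,1]$. Let $F_1,\ldots,F_m$ be the corresponding distribution functions of $V$, which are continuous.

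As in (A.7), the conditional likelihood ratio of the counts is proportional to the probability that the responses labeled low precede those labeled high. For a transfer between slices $i$ and $i'$, condition also on the responses in the other slices, which determine a window for the cut. Apply Lemma 1 at $u=1/2$ to the copula of a pair whose second coordinate has distribution $F_i$ when $U\le1/2$, and $F_{i'}$ otherwise. This shows that the likelihood ratio is convex along the transfer. As in Section A.4, every Schur-convex function of the counts has conditional mean at least equal to its null mean.

For the middle group, $g_0=(G+1)/2$, we have $m\le d_{g_0}\le mc-m$. Suppose that all its conditional second differences vanish. The first step in the proof of Theorem 1(iii) gives a table of positive probability without an empty cell. Hence the open interval $O=\{v:0<F_i(v)<1\text{ for all }i\}$ is nonempty. Each $v\in O$ lies in the window with positive probability, so Lemma 1 forces $F_i(v)=F_{i'}(v)$ for all $i$ and $i'$. The common value tends to zero and one at the two ends of $O$. Thus $F_1=\cdots=F_m$.

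Under dependence, choose $(u,v)$ with $C(u,v)\ne uv$. With positive probability, $I_1$ and $I_2$ are close enough to $(0,u)$ and $(u,1)$ that $F_1(v)\ne F_2(v)$. By Lemma 3, it follows that
$$E\phi>E_0\phi\quad\text{for every nonconstant Schur-convex }\phi\text{ of the counts in group }g_0. \tag{A.10}$$

Under independence, $Q_1,\ldots,Q_G$ are independent. Write the rejection event as $\sum_gQ_g>t'$. Replace the $Q_g$ with $g\ne g_0$, one at a time, by independent copies with their null distributions. By the conditional inequality above, no replacement increases the probability of rejection. Let $R$ be the sum of these copies. By (A.10), it remains to show that $q\mapsto{\rm pr}(R>t'-q)$ is not constant on the possible values of $Q_{g_0}$.

A unit transfer changes a sum of squared counts by at most $2(c-1)$. Consecutive support points of $R$ are therefore at most this far apart. Let $q_-$ and $q_+$ be the extreme values of $Q_{g_0}$. Since $c\le d_{g_0}\le mc-c$, some configuration has a full slice and an empty slice. Balancing these two slices shows that $q_+-q_-\ge\lfloor c^2/2\rfloor\ge2(c-1)$. The size lies in $(0,1)$, so $\min R\le t'-q_-$ and $\max R>t'-q_+$. Hence $R$ has a support point in $(t'-q_+,t'-q_-]$, as required.

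*Part (ii).* Put $b=mc$. The null variance of a sum of squared counts with fixed margins (Haldane (1940)) is
$${\rm var}_0(Q_g)=\frac{2(c-1)(b-c)\,d_g(d_g-1)(b-d_g)(b-d_g-1)}{(b-1)^2(b-2)(b-3)}.$$
As $G,m\to\infty$, this gives
$$\sum_g{\rm var}_0(Q_g)\sim2n(c-1)\int_0^1t^2(1-t)^2\,{\rm d}t=\frac{n(c-1)}{15}.$$

We use the following consequence of Adamczak, Chafaï and Wolff (2016, Thm. 3.1). If $W$ is a convex $\Gamma$-Lipschitz function of a uniformly permuted vector in $[0,1]^b$, then $\|W-EW\|_8\le A\Gamma$, where $A$ is an absolute constant.

The variable $W=(Q_g-d_g^2/m)^{1/2}$ is the Euclidean norm of the centered counts. It is convex and $c^{1/2}$-Lipschitz in the indicators of the $d_g$ smallest responses, and $E_0W^2\le mc/4$. The Cauchy–Schwarz inequality, applied to $(W-EW)(W+EW)$, gives $E_0(Q_g-E_0Q_g)^4=O(m^2c^4)$, uniformly in $g$. The Lyapunov ratio of the independent variables $Q_g$ is thus $O(1/G)$. The result follows, with variance $36/15=12/5$.

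*Part (iii).* Let $\rho$ be the distribution of $(V,V')$, where $V$ and $V'$ are conditionally independent copies given $U$. Let $\rho_g$ be the empirical distribution of the response pairs, taken over ordered pairs of distinct observations that share a slice in group $g$. Write $\mathcal W$ for the Wasserstein distance of order one with the $\ell^1$ metric. We claim that
$$G^{-1}\sum_gE\,\mathcal W(\rho_g,\rho)\to0. \tag{A.11}$$

Represent $V=q(U,\xi)$, with $\xi$ uniform and independent of $U$. After sorting by $U$, the variables $\xi_i$ remain independent and uniform. Choose a continuous $q^*:[0,1]^2\to[0,1]$ with $\iint|q-q^*|<\epsilon$. Define $\rho^*$ using $q^*$ in place of $q$, and define $\rho_g^*$ using the responses $q^*(i/n,\xi_i)$. Then $\mathcal W(\rho,\rho^*)\le2\epsilon$. Since $\max_i|U_{(i)}-i/n|\to0$ in probability, we also have $G^{-1}\sum_gE\,\mathcal W(\rho_g,\rho_g^*)\le2\epsilon+o(1)$.

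For continuous $f$, the integral $\int f\,{\rm d}\rho_g^*$ is an average of $m$ independent bounded terms. The $l$th term involves only indices with $i/n\in((l-1)/m,l/m]$. By uniform continuity and Chebyshev's inequality, the integral converges in mean to $\int f\,{\rm d}\rho^*$, uniformly in $g$ and $c$. Compactness of the square gives $\max_gE\,\mathcal W(\rho_g^*,\rho^*)\to0$. Letting $\epsilon\to0$ proves (A.11).

The distribution function of $\rho$ is continuous, so (A.11) also holds for the uniform distance between distribution functions. Each marginal of $\rho_g$ is the empirical distribution of the responses in group $g$. Let $y_g$ be the $d_g$th smallest of these responses, with $y_g=0$ if $d_g=0$. Then $G^{-1}\sum_gE|y_g-g/(G+1)|\to0$. Finally,
$$\frac{Q_g-d_g}{b(c-1)}=\rho_g([0,y_g]^2),$$
and hence, in probability,
$$\widetilde{\mathcal S}=\frac6G\sum_g\left\{\rho_g([0,y_g]^2)-\frac{d_g(d_g-1)}{b(b-1)}\right\}\longrightarrow6\int_0^1\{\rho([0,t]^2)-t^2\}\,{\rm d}t=\mathcal S .\qquad∎$$
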